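# The Moment Hierarchy of the Information Density Is Strict

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the information density of a learner has a bounded $m$th moment, its single-draw generalization error can be bounded with a dependence $\delta^{-1/(2m)}$ on the confidence parameter. We show that, in general, more moments cannot be gained by choosing a better learner. For all $m,d\ge1$, we construct a partial concept class with binary labels that is learned from one example, with an information density of $L_m$ norm $O_m(d)$ under every realizable distribution. Yet, for every learner that uses at most $e^d$ examples, all higher moments and all $\alpha$-mutual informations with $\alpha>1$ are unbounded over the realizable distributions. For these learners, the exponent $1/(2m)$ is necessary as $\delta\to0$ in any single-draw guarantee that covers all subgaussian losses.

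The hierarchy remains strict when the moment bound must hold under all distributions. For $m'>m$ and $n\le N\le n^2/(C\log n)$, we give a partial class for which $n$ examples allow an $L_m$ norm of $O_m(\log n)$, while $N$ examples force an $L_{m'}$ norm of $\exp(\Omega(n^2/N))$. Upper bounds for discrete problems show that both separations are optimal up to constants in the exponents, the second one for $N\ge2n$.

## I. Introduction

Since the work of Russo and Zou [1] and Xu and Raginsky [2], many generalization bounds have been expressed through the information that a learner's output carries about its training data. In the *single-draw* scenario, where one hypothesis is drawn and kept, the price of confidence varies with the information measure. It is polynomial in $1/\delta$ for mutual information [3], but logarithmic for $\alpha$-mutual information and maximal leakage [4]. Hellström and Durisi [5] traced this difference to the moments of the information density.

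To state their result, let $Z^n$ consist of $n$ i.i.d. examples with law $P$, and let the learner draw $W$ from $P_{W|Z^n}$. For a loss $\ell$, set $\mathrm{gen}(w,z^n)=\frac1n\sum_i\ell(w,z_i)-\mathbb E_P[\ell(w,Z)]$. The information density and its norms are

$$
\imath=\imath(W,Z^n)=\log\frac{dP_{WZ^n}}{dP_WP_{Z^n}}(W,Z^n),\qquad \|\imath\|_m=\mathbb E^{1/m}[|\imath|^m].
$$

Write $I=\mathbb E[\imath]$ and $M_m=\|\imath-I\|_m$. If $\ell(w,Z)$ is $\sigma$-subgaussian for every $w$, then with probability at least $1-\delta$ [5, Sec. III-A],

$$
|\mathrm{gen}(W,Z^n)|\le\sqrt{\frac{2\sigma^2}{n}\left(I+\frac{M_m}{(\delta/2)^{1/m}}+\log\frac4\delta\right)}. \tag{1}
$$

For $m\ge1$, we have $\|\imath\|_m\le I+M_m\le3\|\imath\|_m$, so we work with $\|\imath\|_m$. The logarithmic bounds of [4] instead use, for $\alpha>1$,

$$
I_\alpha=\frac{\alpha}{\alpha-1}\log\mathbb E_{P_W}\Big[\mathbb E^{1/\alpha}_{P_{Z^n}}\big[e^{\alpha\imath}\big]\Big].
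$$

The maximal leakage is at least $I_\alpha$.

Inequality (1) rewards learners whose information density has many moments. It does not say whether such learners exist. Is a heavy tail only a defect of a particular algorithm, or can it be forced by the learning problem?

Earlier results leave this open. Bassily *et al.* [3] give a learner with constant mutual information that overfits with probability $1/n$, but their learning problem also has a trivial solution. The known comparisons between information measures are mostly equivalences. For total binary classes, and without control of the sample size, learnability with small mutual information is equivalent to private and to replicable learnability [6], [7]. For distribution-independent priors, Rényi divergences of all orders $\alpha\ge1$ yield the same learnable classes [7]. Privacy, replicability and approximate max-information can be converted into one another with near-quadratic overhead [8].

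We study the question for binary classification with *partial* concept classes [9]. A partial concept labels a subset of the instances, and these labeled instances are its examples. A distribution is *realizable* if it is supported on the examples of one concept. A learner *learns* the class if its expected $0$–$1$ population loss is at most $1/3$ under every realizable distribution. It may be randomized and may output any predictor.

*Contributions:* We show that the problem can force the tail, and we determine how many examples are needed to remove it.

- Suppose, as in [3], that information is measured under realizable distributions. For all $m,d\ge1$, there is a class with a one-example learner that has $\|\imath\|_m=O_m(d)$. For every learner with at most $e^d$ examples, $\|\imath\|_{m'}$ and $I_\alpha$ are unbounded over these distributions for all $m'>m$ and $\alpha>1$ (Theorem 2).
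- The obstruction goes beyond information measures. For small enough $\delta$, each of these learners overfits an auxiliary subgaussian loss by an amount proportional to $\delta^{-1/(2m)}$, with probability at least $\delta$, under some realizable distribution. The same class admits a PAC-Bayesian bound that is logarithmic in $1/\delta$.
- Suppose instead that information must be bounded under all distributions. For $m'>m$ and $n\le N\le n^2/(C\log n)$, passing from the $m$th moment with $n$ examples to the $m'$th moment with $N$ examples can cost a factor $\exp(\Omega(n^2/N))$ (Theorem 3).
- For discrete problems, both separations are optimal up to constants in the exponents, the second for $N\ge 2n$ (Theorem 4).

The construction borrows from cryptography. It uses polynomial secret sharing [10], check vectors in the style of Rabin and Ben-Or [11], and the idea of proving a disjunction without revealing which clause holds [12]. No computational assumption is made. Cryptographic constructions were used for other limits on generalization in [13].

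## II. Lower Bounds via a Hidden Slot

Throughout, $m\ge1$, and $C_m$ denotes a constant that depends only on $m$. We begin with two ways to bound moments.

**Lemma 1.** *(i) Suppose that the learner has a countable range and uses a random index $J$ that is independent of the data. For any distributions $\mu_j$ on the hypotheses,*

$$
\|\imath\|_m\le\big\|\log(1/\mu_J(W))\big\|_m+2m .
$$

*(ii) For every learner and $\alpha>1$, we have $\|\imath\|_m\le I_\alpha+2m+m/(\alpha-1)$.*

*Proof:* If $\mathbb E[e^R]\le1$, then $\Pr[R>t]\le e^{-t}$, and hence $\|R_+\|_m\le m$. This applies to $R=-\imath$. For (i), bounding $P(w|z^n,j)$ by one gives

$$
\mathbb E[e^{\imath}\mu_J(W)]\le\sum_{j,w}P(j)\mu_j(w)\sum_{z^n}\frac{P(z^n)P(w|z^n)}{P_W(w)}\le1,
$$

so it also applies to $R=\imath+\log\mu_J(W)$. For (ii), let $f(w)$ be proportional to $\mathbb E^{1/\alpha}[e^{\alpha\imath(w,Z^n)}]$, with $\mathbb E_{P_W}[f]=1$. The observation then applies to both $\log f(W)$ and $(\alpha-1)(\imath-\log f(W)-I_\alpha)$. ∎

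### A. The Concept Class

Each example will carry $K$ keys, any one of which decrypts the labels of the other examples. In $K-1$ slots, the key has few possible values. In one hidden slot, it has very many. A learner must reveal something about some key, and it cannot tell which slot is expensive. The shares, the tags and the table $b$ below are used only in Section II-D.

Fix integers $\rho,K\ge2$ and $L\ge20\log_2(K\rho)$, and let $q=16\rho^2$. Let $\mathbb F$ be the field with $2^{L+q}$ elements, and let $\Pi$ be the set of polynomials over $\mathbb F$ of degree less than $\rho$. Fix a set $\mathcal U\subset\mathbb F$ of $q$ *identities* and distinct $\theta_1,\dots,\theta_K\in\mathbb F$. A *key* is a pair $k=(v,p)$ of a *serial* $v\in\{0,1\}^L$ and a *pad* $p\in\{0,1\}^{\mathcal U}$. We identify keys with elements of $\mathbb F$ through a fixed bijection.

An instance consists of:

- an identity $a\in\mathcal U$ and a share $s\in\mathbb F$;
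- for each slot $j\in[K]$, a key $k_j=(v_j,p_j)$ and a tag $t_j\in\Pi$;
- two tables, $c(j,e,v)\in\{0,1\}$ and $b(j,e)\in\mathbb F$, indexed by slots $j$, identities $e\ne a$ and serials $v$.

A concept $h$ is specified by a hidden slot $j^*$, a polynomial $g\in\Pi$ and labels $y_a\in\{0,1\}$, together with serials $v_{ja}$, polynomials $t_{ja}\in\Pi$ and pads $p_{jav}$ for all $j,a,v$. Write $k_{jav}=(v,p_{jav})$, and write $k_{ja}$ for this key when $v=v_{ja}$.

The concept has one example $z_h(a,u)$ for each identity $a$ and serial $u$. This example has identity $a$, label $y_a$, and

$$
\begin{aligned}
s&=g(a)+\theta_{j^*}a^\rho,\\
(k_j,t_j)&=(k_{ja},\,t_{ja})\qquad (j\ne j^*),\\
(k_{j^*},t_{j^*})&=\big(k_{j^*au},\ t_{j^*a}+(k_{j^*au}+k_{j^*a})\,g\big),\\
c(j,e,v)&=y_a\oplus p_{jev}(a),\\
b(j,e)&=t_{je}(a)+k_{je}\,(s+\theta_ja^\rho).
\end{aligned}
$$

Let $\mathcal H(\rho,K,L)$ be the class of these concepts. Let $P_h$ be the law of $z_h(a,u)$ for uniform $a$ and $u$.

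Take two examples $z,z'$ of one concept with $a\ne a'$, where primes mark the components of $z'$. For every slot $j$,

$$
c'(j,a,v_j)=y'\oplus p_j(a'), \tag{2}
$$

$$
b'(j,a)=t_j(a')+k_j\,\big(s'+\theta_j(a')^\rho\big). \tag{3}
$$

Both are immediate, except for (3) with $j=j^*$. In that case $s'+\theta_{j^*}(a')^\rho=g(a')$, and the two terms containing $k_{j^*au}$ cancel because $\mathbb F$ has characteristic two.

The *slot-$j$ predictor* of a labeled example $z$ is the following function of an instance $x'$. It returns $y$ if $a'=a$, and $c'(j,a,v_j)\oplus p_j(a')$ otherwise. It depends only on $(j,a,k_j,y)$. By (2), if $z$ is an example of $h$, this predictor is correct on all examples of $h$.

### B. Every Learner Reveals an Expensive Key

The next lemma shows that $\rho$ examples with distinct identities say nothing about the hidden slot.

**Lemma 2.** *Fix $j^*$ and at most $\rho$ distinct identities $a_i$. Draw the other parameters of $h$ and serials $u_i$ independently and uniformly. Then the labels, shares, keys, tags and table entries of the examples $z_h(a_i,u_i)$ are independent and uniform, except for the table entries that (2) and (3) determine from the rest. In particular, their joint law does not depend on $j^*$.*

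*Proof:* The labels and the displayed serials are independent and uniform. Condition on them. The displayed pads are distinct pads of $h$. The entry $c(j,e,v)$ of example $i$ is masked by the bit $p_{jev}(a_i)$, and different entries have different masks. A mask belongs to a displayed pad exactly when (2) determines the entry. This proves the claim for the labels, the keys and the tables $c$.

Now condition on all labels, serials and pads. The values of a uniform element of $\Pi$ at no more than $\rho$ points are independent and uniform. Hence the shares are independent and uniform. Given $g$ as well, the tags are shifts of the independent polynomials $t_{ja_i}$. For $e\notin\{a_i\}$, the entries $b(j,e)$ are shifts of the values $t_{je}(a_i)$ of further independent polynomials. The remaining entries of $b$ are given by (3). ∎

**Theorem 1.** *Suppose that a learner learns $\mathcal H(\rho,K,L)$ from $N<\rho$ examples. Then there is a concept $h$ for which the following hold under $P_h$.*

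*(a) $\Pr[\imath>(L/2)\log2]\ge1/(24K)$.*

*(b) If $L\ge20\rho\log_2(K\rho)$, there is a loss that is $1$-subgaussian for every hypothesis and satisfies*

$$
\Pr\big[\mathrm{gen}(W,Z^N)\ge\sqrt L/(3N)\big]\ge1/(17K).
$$

*Proof:* We first show that the predictor gains accuracy from the hidden slot.

Draw all parameters of $h$ uniformly. Draw $Z^N$ and a test example $z'$ from $P_h$, and let $W$ be the learner's output. The $N+1$ identities are distinct except with probability at most $\rho^2/(2q)=1/32$. Condition on their being distinct. Then $W$ classifies $z'$ correctly with probability at least $5/8$.

Call an entry of the test table $c'$ *visible* if (2) ties it to a key in $Z^N$. For $0\le j\le K$, form $z'_j$ by keeping the visible entries in slots $1,\dots,j$ and replacing all other entries of $c'$ by fresh uniform bits. Let $\pi_j$ be the probability, given $(h,Z^N,W)$, that $W$ classifies $z'_j$ correctly. Lemma 2 gives three facts:

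- $\mathbb E[\pi_K]\ge5/8$, because the entries that are not visible were already independent and uniform;
- $\mathbb E[\pi_0]\le1/2$, because the test label enters only the visible entries;
- $\mathbb E[\pi_j\mid j^*]$ does not depend on $j^*$.

Since $j^*$ is uniform, $\Delta=\pi_{j^*}-\pi_{j^*-1}$ has mean at least $1/(8K)$. As $\Delta\le1$, we have $\Delta\ge1/(16K)$ with probability at least $1/(16K)$.

Let $E$ be the event that the training identities are distinct and $\Delta\ge1/(16K)$. Removing the conditioning and averaging over $h$, we find a concept with

$$
P_{WZ^N}[E]\ge\frac{31}{32}\cdot\frac1{16K}\ge\frac1{17K}. \tag{4}
$$

Fix this concept, and write $Z_i=z_h(a_i,u_i)$.

Next, fix a predictor $w$ and distinct identities $a_1,\dots,a_N$. Let $Q$ be the law of $z'_{j^*-1}$. It does not depend on $u_1,\dots,u_N$, since the serials in the other slots are determined by the identities. Let $\chi$ indicate that $w$ is correct on the modified test example, and put

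$$
\xi_{i,v}=(-1)^{\,c'(j^*,a_i,v)\,\oplus\, y'\,\oplus\, p_{j^*a_iv}(a')}.
$$

Under $Q$, these are independent uniform signs. Restoring the visible entry of $Z_i$ in slot $j^*$ multiplies the law by $1+\xi_{i,u_i}$. Therefore

$$
\Delta=\mathbb E_Q\Big[\chi\Big(\prod_{i=1}^N(1+\xi_{i,u_i})-1\Big)\Big]. \tag{5}
$$

To prove (a), write (5) as $\sum_i\mathbb E_{Q_i}[\chi\,\xi_{i,u_i}]$, where $Q_i$ has density $\prod_{l<i}(1+\xi_{l,u_l})$ with respect to $Q$. On $E$, some term is at least $\tau=1/(16KN)$. The law $Q_i$ does not depend on $u_i$, and the functions $(\xi_{i,v})_v$ are orthonormal under it. By Bessel's inequality, at most $\tau^{-2}$ values of $u_i$ make the $i$th term that large. Hence, for every $w$,

$$
P_{Z^N}[(w,Z^N)\in E]\le N\tau^{-2}2^{-L}\le256K^2\rho^32^{-L}.
$$

The strong converse inequality [5, Lem. 1] states that

$$
P_{WZ^N}[E]\le\Pr[\imath>\gamma]+e^\gamma P_WP_{Z^N}[E].
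$$

Take $e^\gamma=2^{L/2}$. Since $2^{L/2}\ge(K\rho)^{10}\ge2^{14}(K\rho)^3$, the last term is at most $1/(64K)$. Together with (4), this proves (a).

To prove (b), expand the product in (5). On $E$, some nonempty product of the signs $\xi_{i,u_i}$ has $Q$-inner product at least $2^{-N}/(16K)$ with $\chi$. Distinct products of the signs $\xi_{i,v}$ are orthonormal, so at most $256K^24^N$ of them reach this level.

Let $\mathcal L(w)$ contain every serial that occurs in such a product of at most $N$ signs, for any choice of the identities. Then

$$
|\mathcal L(w)|\le256K^2N(4q)^N\le K^2\rho^{9\rho}\le2^{L/2},
$$

and on $E$ some $u_i$ belongs to $\mathcal L(W)$. Define

$$
\ell(w,z)=\sqrt{L\log2}\;\mathbf 1\{v_{j^*}\in\mathcal L(w)\}.
$$

By the Kearns–Saul inequality [14], a Bernoulli variable with mean $r<1/2$ is subgaussian with variance proxy $(1-2r)/(2\log\frac{1-r}{r})$. For $r\le1/e$, this is at most $1/(2\log(1/r))$. Here $r\le2^{-L/2}$, so $\ell$ is $1$-subgaussian. On $E$,

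$$
\mathrm{gen}\ge\sqrt{L\log2}\,\big(1/N-2^{-L/2}\big)\ge\sqrt L/(3N).\qquad∎
$$

### C. Information Under Realizable Distributions

**Theorem 2.** *For all $m,d\ge1$, there is a countable partial concept class $\mathcal H$ with the following properties.*

*(a) A one-example learner has zero loss and $\|\imath\|_m\le C_md$ under every realizable distribution. Moreover, each concept has a prior $\mu$ such that $D(P_{W|Z=z}\|\mu)\le C_md$ for all its examples $z$.*

*(b) If a learner learns $\mathcal H$ from $N\le e^d$ examples, then for every $\delta\le1/48$ some realizable distribution gives*

$$
\Pr\big[\imath>d\,\delta^{-1/m}/140\big]\ge\delta .
$$

*Consequently, the suprema of $\|\imath\|_{m'}$ and $I_\alpha$ over realizable distributions are infinite for all $m'>m$ and $\alpha>1$.*

*(c) For the same learners and every $\delta\le\delta_0(d,m)$, some realizable distribution and some $1$-subgaussian loss give*

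$$
\Pr\big[\mathrm{gen}\ge\sqrt d\,\delta^{-1/(2m)}/(21N)\big]\ge\delta .
$$

*Proof:* Let $\rho=\lfloor e^d\rfloor+1$ and $L_K=\lceil20\log_2(K\rho)+dK^{1/m}\rceil$. Let $\mathcal H$ be the union of the classes $\mathcal H(\rho,K,L_K)$, $K\ge2$, placed on disjoint domains.

The learner in (a) reads $K$ from its example, draws $J$ uniformly from $[K]$, and outputs the slot-$J$ predictor. Its loss is zero. Given the target $h$, let $\mu_j$ be uniform on the slot-$j$ predictors of the examples of $h$. There are at most $q$ of these if $j\ne j^*$, and at most $q2^{L_K}$ if $j=j^*$. Lemma 1(i) gives

$$
\|\imath\|_m\le\log q+K^{-1/m}L_K+2m\le C_md .
$$

With $\mu=\frac1K\sum_j\mu_j$, convexity gives $D(P_{W|Z=z}\|\mu)\le\log q+L_K/K\le C_md$.

For (b), apply Theorem 1(a) with $K=\lfloor1/(24\delta)\rfloor\ge1/(48\delta)$, and note that $L_K\ge d\,\delta^{-1/m}/48$. The tail bound implies $\|\imath\|_{m'}\ge d\,\delta^{1/m'-1/m}/140$, which diverges as $\delta\to0$. Lemma 1(ii) transfers this to $I_\alpha$.

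For (c), use the same $K$. Once $K$ is large enough, $L_K\ge20\rho\log_2(K\rho)$, and Theorem 1(b) applies. ∎

### D. Information Under All Distributions

The learner above relies on the promise that only one slot is expensive. Under an arbitrary distribution, every slot could be. We now use (3) to check the promise from the data. By Lemma 2, the check does not disclose which slot is the exception.

**Lemma 3.** *Let $4\le n\le\rho$ and $K\le e^{n^2/(50\rho)}$. There is an $n$-example learner for $\mathcal H(\rho,K,L)$ that has zero loss with probability at least $1-1/K$ under every realizable distribution. Under every distribution, it satisfies*

$$
\|\imath\|_m\le C_m\big(\log\rho+K^{-1/m}(L+\rho^2)\big).
$$

*Proof:* The learner draws $J$ uniformly from $[K]$ and follows the first rule that applies.

1. If two examples have the same slot-$J$ predictor, it outputs the first such predictor.
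2. If all identities are distinct, and (3) holds in slot $J$ for $z=Z_1$ and each $z'\in\{Z_2,\dots,Z_n\}$, it outputs the slot-$J$ predictor of $Z_1$.
3. Otherwise, it outputs the zero predictor.

Suppose that the distribution is realizable and $J\ne j^*$. A repeated identity triggers rule 1, and distinct identities trigger rule 2. In both cases the loss is zero.

Now fix an arbitrary distribution $P$. Call $(j,a,k,t)$ *strong* if, with probability at least $0.9$ over $z'\sim P$, we have $a'\ne a$ and (3) holds with key $k$ and tag $t$. Call slot $j$ *ambiguous* if two strong tuples $(j,a,k,t)$ and $(j,a,\tilde k,\tilde t)$ have $k\ne\tilde k$. Subtracting their equations shows that, with probability at least $0.8$,

$$
s'+\theta_j(a')^\rho=g_j(a'),\qquad\text{where } g_j=\frac{t+\tilde t}{k+\tilde k}\in\Pi .
$$

For an unambiguous slot, let $\mathcal L_j$ contain the predictors determined by strong tuples and either label. For an ambiguous slot, let $\mathcal L_j$ be empty. In both cases $|\mathcal L_j|\le2q$. We claim that

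$$
\Pr[\text{rule 2 is used and }W\notin\mathcal L_J]\le3/K. \tag{6}
$$

Suppose first that two slots $j\ne j'$ are ambiguous. With probability at least $0.6$, the identity $a'$ is then a root of $(\theta_j+\theta_{j'})X^\rho+g_j(X)+g_{j'}(X)$. This polynomial has degree exactly $\rho$, so it has at most $\rho$ roots. By Hoeffding's inequality, at least $n/2$ training identities are roots, except with probability $e^{-n/50}$. Any $l$ i.i.d. draws from a distribution on $\rho$ points are distinct with probability at most $e^{-l(l-1)/(2\rho)}$. Hence rule 2 is used with probability at most

$$
e^{-n/50}+e^{-n^2/(16\rho)}\le2/K.
$$

Suppose instead that at most one slot is ambiguous. It is selected with probability at most $1/K$. A tuple that is not strong passes all $n-1$ checks with probability at most $0.9^{n-1}\le1/K$. This proves (6).

Finally, let $\mu_j$ be the average of three distributions:

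- the law $\nu_j$ of the slot-$j$ predictor of one example;
- the uniform law on $\mathcal L_j$ together with the zero predictor;
- the uniform law on all slot-$j$ predictors, of which there are at most $2q\,2^{L+q}$.

A union bound over pairs of examples shows that rule 1 outputs a predictor with $\nu_J(W)<e^{-t}/n^2$ with probability at most $e^{-t}$. Combining this with (6), we obtain

$$
\Big\|\log\frac1{\mu_J(W)}\Big\|_m\le\log\big(3n^2(2q+1)\big)+m+\Big(\frac3K\Big)^{1/m}\log\big(2q\,2^{L+q}\big).
$$

Lemma 1(i) completes the proof. ∎

**Theorem 3.** *For all $1\le m<m'$, there are constants $c,C>0$ such that the following holds. Whenever $2\le n\le N\le n^2/(C\log n)$, there is a finite partial concept class with these properties.*

*(a) An $n$-example learner has expected loss at most $1/n$ under every realizable distribution, and $\|\imath\|_m\le C_m\log n$ under every distribution.*

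*(b) Every learner that learns the class from at most $N$ examples has $\|\imath\|_{m'}\ge e^{cn^2/N}$ under some realizable distribution.*

*Proof:* Take $\rho=N+1$, $K=\lfloor e^{n^2/(50\rho)}\rfloor$ and $L=\lceil K^{1/m}\rceil$. Then

$$
K\ge\tfrac12e^{n^2/(100N)}\ge\tfrac12n^{C/100}.
$$

For large enough $C$, we therefore have $n\ge4$, $K\ge n$, $L\ge\rho^2$ and $L\ge20\log_2(K\rho)$. Lemma 3 gives (a). By Theorem 1(a),

$$
\|\imath\|_{m'}\ge(24K)^{-1/m'}\,\frac L2\log2\ge\frac1{70}K^{1/m-1/m'}.
$$

This gives (b) with $c=(1/m-1/m')/200$, after enlarging $C$. ∎

### E. Remarks on the Lower Bounds

A learner may ignore surplus examples without changing its information density. For the class of Theorem 2, bound (1) of order $m$ therefore becomes nontrivial at $O_m(d)$ examples, for fixed $\delta$. With up to $e^d$ examples, no learner makes a bound of higher order uniformly finite. In Theorem 3, the corresponding sample sizes are $n$ and $\Omega(n^2/\log n)$.

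Theorem 2 also separates two of the scenarios considered in [5]. The relative entropy in part (a) is bounded for every sample, so the PAC-Bayesian bound for the posterior average is logarithmic in $1/\delta$. By part (c), no learner with at most $e^d$ examples has a single-draw guarantee of this form for all subgaussian losses. These statements do not say that the $0$–$1$ loss itself is overfitted, and the learner in part (a) makes no errors. They limit guarantees that, like (1), do not depend on the loss.

The moment separation in Theorem 2 extends to total multiclass classes with countably many labels, by a device similar to that of [15]. Give each concept $h$ the private label "$h$" outside its domain. Given $n$ examples, output the concept named by a private label if one appears, and otherwise run the one-example learner. If private labels have mass $r$, the expected loss is at most $r(1-r)^n\le1/n$. Giving the target weight $1/2$ in each $\mu_j$ adds only $\log2$ to the moment bound, and the proof of Theorem 1 is unchanged.

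We do not know whether the separations hold for total binary classes. The recent lower bounds for private learning at VC dimension two [16] may be relevant to that question.

## III. Upper Bounds via Truncation

We now show that neither separation can be enlarged, except in the constants of the exponents. One learner *$\beta$-simulates* another on a family of distributions if their output laws are within $\beta$ in total variation under each member. Simulation changes the expected $0$–$1$ loss by at most $\beta$. Part (a) below is a quantitative statement in the spirit of the equivalences in [6], [7].

**Theorem 4.** *Let $\beta\in(0,1)$, and let $A(w|z^n)$ be a learner with countable example and hypothesis spaces.*

*(a) Suppose that $I\le d$ on a family of distributions. On that family, $A$ is $\beta$-simulated by a learner that uses $n\exp(O((d+1)/\beta))$ examples and has*

$$
I_2\le4(d+1)/\beta+3\log2 .
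$$

*(b) Suppose that both spaces are finite, $n\ge2$, and $I\le d$ under every distribution. For every $N\ge2n$, there is an $N$-example learner that $\beta$-simulates $A$ and, under every distribution, has*

$$
I_{1+1/n}\le n\big(e^{1+n^2/N}d+1\big)/\beta+(n+1)\log2 .
$$

*Proof:* Both simulators draw $W$ from $A$ and then either keep it or replace it by a fixed hypothesis. Let $B(w|T)$ be the probability of drawing and keeping $w$ on input $T$. By Minkowski's inequality, the simulator satisfies

$$
I_\alpha\le\frac\alpha{\alpha-1}\log\Big(1+\sum_w\mathbb E^{1/\alpha}[B(w|T)^\alpha]\Big). \tag{7}
$$

We also use that the positive part of a log-likelihood ratio has mean at most the relative entropy plus one.

*(a)* Let $\gamma=4(d+1)/\beta$ and $r=\lceil64e^\gamma/\beta^2\rceil$. Split $T$ into batches $S_0,\dots,S_r$ of size $n$, and set

$$
\bar A(w)=\frac1r\sum_{l=1}^rA(w|S_l),\qquad B(w|T)=\min\{A(w|S_0),\,2e^\gamma\bar A(w)\}.
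$$

By independence, $\mathbb E[B(w|T)^2]\le2e^\gamma P_W(w)^2$, so (7) gives the bound on $I_2$.

The draw from $A(\cdot|S_0)$ is kept unless its information density exceeds $\gamma$ or $\bar A(W)<P_W(W)/2$. The first event has probability at most $\beta/4$. For the second, truncate each $A(w|S_l)$ at $e^\gamma P_W(w)$. This removes expected total mass at most $\beta/4$ and leaves a variance of at most $e^\gamma P_W(w)^2$. Thus

$$
\mathbb E\sum_w\big(P_W(w)-\bar A(w)\big)_+\le\beta/4+\sqrt{e^\gamma/r}\le3\beta/8 .
$$

Since $W$ is independent of $\bar A$, the second event has probability at most $3\beta/4$.

*(b)* Randomly permuting the input preserves the output law and does not increase $I$, so we may assume that $A$ is symmetric. Fix a tuple $V$ of $N-1$ examples, and let $U$ be a uniform set of $n-1$ of its positions. Consider the channel that maps $z$ to $(U,W)$, where $W\sim A(\cdot|z,V_U)$. We claim that its capacity is at most $d'=e^{1+n^2/N}d$.

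Let $R$ be any input law. Run $A$ on $n$ i.i.d. examples, each drawn from $R$ with probability $1/n$ and otherwise copied from a uniform position of $V$. Let $\Sigma$ record these sources. The probability that exactly one source is $R$ and the others are distinct positions equals

$$
(1-1/n)^{n-1}\prod_{i=1}^{n-2}\Big(1-\frac i{N-1}\Big)\ge e^{-1-n^2/N}.
$$

Therefore

$$
d\ge I(W;Z^n)\ge I(W;Z^n|\Sigma)\ge e^{-1-n^2/N}I(Z;W|U),
$$

where $Z\sim R$. This proves the claim.

Every row of a finite channel has relative entropy at most the capacity from the capacity-achieving output law [17, Thm. 4.5.1]. Hence there are distributions $\mu_{V,U}$ such that

$$
\mathbb E_U\big[D\big(A(\cdot|z,V_U)\,\|\,\mu_{V,U}\big)\big]\le d'\quad\text{for every } z. \tag{8}
$$

On input $T$, the simulator picks a uniform set $S$ of $n$ positions and draws $W\sim A(\cdot|T_S)$. For $i\in S$, let $\mu_i=\mu_{T_{-i},\,S\setminus\{i\}}$, where $T_{-i}$ omits the $i$th example. The simulator keeps $W$ if

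$$
\sum_{i\in S}\log\frac{A(W|T_S)}{\mu_i(W)}\le\Lambda,\qquad\Lambda=n(d'+1)/\beta .
$$

By (8) and Markov's inequality, it discards $W$ with probability at most $\beta$.

Fix $S$, let $B_S$ be the corresponding version of $B$, and put $\alpha=1+1/n$. The acceptance rule gives

$$
B_S(w|T)^\alpha\le e^{\Lambda/n}A(w|T_S)^{1/n}\prod_{i\in S}\mu_i(w)^{1/n}.
$$

Each example enters at most $n$ of these $n+1$ factors. Indeed, example $i\in S$ is absent from $\mu_i$, and an example outside $S$ is absent from $A(w|T_S)$.

Finner's inequality [18] states that $\mathbb E\prod_lf_l^{1/n}\le\prod_l(\mathbb Ef_l)^{1/n}$ for nonnegative functions of independent variables, if each variable enters at most $n$ of them. It follows that $\mathbb E^{1/\alpha}[B_S(w|T)^\alpha]$ is at most $e^{\Lambda/(n+1)}$ times the geometric mean of $n+1$ probability mass functions evaluated at $w$. Its sum over $w$ is therefore at most $e^{\Lambda/(n+1)}$. Averaging over $S$ by Minkowski's inequality and using (7) completes the proof. ∎

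By Lemma 1(ii), these simulators control all moments at once. Part (a) removes the heavy tail of Theorem 2 with $\exp(O_m(d))$ examples. For $2n\le N\le n^2/(C\log n)$, part (b) turns every finite learner as in Theorem 3(a) into one with $\|\imath\|_{m'}\le\exp(O(n^2/N))$, which matches Theorem 3(b). In the worst case, gaining even a fraction of a moment thus takes exponentially many examples in the realizable model, and nearly quadratically many when information is bounded under all distributions.
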